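# On the Global Optimum Convergence of Momentum-based Policy Gradient with Data from the Initial Policy Only

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence results for policy gradient (PG) methods with general parameterizations require fresh trajectories as the policy changes. Most also require a non-degenerate Fisher information matrix at every parameter, a condition recently shown to make their guarantees vacuous. In this work, we remove both requirements. We assume that the Fisher matrix is non-degenerate at the initial parameter only, and that the compatible function approximation error is small under the visitation distributions of the optimal and the initial policies. We then prove that a momentum-based method reaches an $\epsilon$-optimal policy, up to approximation error, in polynomial time and using only trajectories of the initial policy. It needs no importance sampling, no bound on a density ratio and no Bellman completeness. The sample complexity is $\tilde{\mathcal O}(\epsilon^{-3})$ with a single loop and two trajectories per iteration. It improves to the optimal $\tilde{\mathcal O}(\epsilon^{-2})$ when one batch is reused. The analysis rests on a quantity that is conserved by the natural PG flow and can be estimated without leaving the initial policy.

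## 1 Introduction

Policy gradient methods (Williams, 1992; Sutton et al., 1999) alternate between running a policy and updating it. In many applications, putting a new policy into operation costs far more than collecting further data with the existing one. It is therefore important to know how far a policy can be improved with old trajectories.

Momentum-based PG methods give a local answer. They carry earlier gradient estimates forward and correct them by importance sampling (Huang et al., 2020). Ding, Zhang and Lavaei (2022) proved global convergence of such a method with $\tilde{\mathcal O}(\epsilon^{-3})$ trajectories. Following Liu et al. (2020), they assumed a Fisher-non-degenerate parameterization with a small transferred compatible function approximation error. The rate has since been improved to $\tilde{\mathcal O}(\epsilon^{-2})$ (Fatkhullin et al., 2023; Mondal and Aggarwal, 2024; Cesani et al., 2026).

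This theory has two limitations. First, all of these methods keep sampling from their iterates, and importance weights between distant policies have a variance that is exponential in the horizon. Second, Naskar et al. (2026) showed that when Fisher non-degeneracy and compatibility are imposed at every parameter, every policy in the class already satisfies the final guarantee. Their remedy uses a different conditioning assumption at every parameter and still samples from every iterate.

Results on offline reinforcement learning suggest that fresh data may be unavoidable. With independent transitions, linear realizability of all action-value functions and a well-conditioned feature covariance do not prevent an exponential sample complexity (Wang et al., 2021). With whole trajectories, Tkachuk et al. (2024) obtain a polynomial sample complexity for linear features. They require the data to cover the visitation distribution of every policy, and they leave computational efficiency open.

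| Algorithm | Parameterization | Coverage condition | Complexity | Policies run | Polynomial time |
|---|---|---|---|---|---|
| Ding et al. (2022) | general | Fisher matrix, all $\theta$ | $\tilde{\mathcal O}(\epsilon^{-3})$ | every iterate | yes |
| Fatkhullin et al. (2023) | general | Fisher matrix, all $\theta$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | every iterate | yes |
| Naskar et al. (2026) | general | exploratory matrix, all $\theta$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | every iterate | yes |
| Tkachuk et al. (2024) | linear $Q^\pi$ | density ratio, all policies | $\tilde{\mathcal O}(\epsilon^{-2})$ | one | not known |
| This work, streaming | general | Fisher matrix, initial $\theta$ | $\tilde{\mathcal O}(\epsilon^{-3})$ | one | yes |
| This work, batch reuse | general | Fisher matrix, initial $\theta$ | $\tilde{\mathcal O}(\epsilon^{-2})$ | one | yes |

*Table 1: Number of trajectories needed for a global optimality gap of $\epsilon$ plus an approximation error. The approximation assumptions and error terms differ between the rows.*

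We show that the trajectories of the initial policy are enough. Our contributions are as follows.

- For general smooth parameterizations, we give a single-loop momentum-based method that never runs any of its iterates and converges globally with $\tilde{\mathcal O}(\epsilon^{-3})$ trajectories. When it reuses one batch, it needs $\tilde{\mathcal O}(\epsilon^{-2})$ trajectories, which is optimal in $\epsilon$ even among adaptive algorithms (Theorem 4.4).
- For log-linear policies, we obtain a polynomial-time offline algorithm that needs only linear advantage functions for the policies in the class and a non-degenerate Fisher matrix at the uniform policy (Corollary 4.6). We also show that neither of our two conditions on the initial policy can be dropped (Proposition 4.8).
- As a tool, we prove that any continuous path from the initial parameter that keeps a certain $d$-dimensional residual small ends at a nearly optimal policy (Lemma 4.2). This statement takes the place of gradient domination and does not depend on the algorithm.

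Related work and notation are collected in Appendices A and B.

## 2 Preliminaries

### 2.1 Reinforcement learning

Consider a discounted Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathbb P$, reward $r:\mathcal S\times\mathcal A\to[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. None of our bounds depends on $|\mathcal S|$. For a policy $\pi$, let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be its value, action-value and advantage functions, and let $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$.

We optimize over policies $\pi_\theta$ with $\theta\in\mathbb R^d$ and write $J(\theta)=J(\pi_\theta)$. The initial parameter is $\theta=0$, and $\pi_0$ is the initial policy. We fix a comparator $\pi^*$, which may be an optimal policy and need not belong to the class.

### 2.2 Discounted visitation distributions

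The state-action visitation distribution of $\pi$ is

$$v^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P(s_h=s,a_h=a\mid \rho,\pi).$$

We abbreviate $v^0=v^{\pi_0}$ and $v^*=v^{\pi^*}$. The performance difference lemma (Kakade and Langford, 2002) and the policy gradient theorem (Sutton et al., 1999) read

$$(1-\gamma)\big(J(\pi^*)-J(\theta)\big)=\mathbb E_{v^*}[A^{\pi_\theta}],\qquad (1-\gamma)\nabla J(\theta)=\mathbb E_{v^{\pi_\theta}}[A^{\pi_\theta}\nabla\log\pi_\theta].\tag{1}$$

### 2.3 Policy parameterization

The first assumption is the usual regularity condition.

**Assumption 2.1.** For all $(s,a)$, the function $\theta\mapsto\log\pi_\theta(a|s)$ is twice continuously differentiable, with $\|\nabla\log\pi_\theta(a|s)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$ for all $\theta$.

Let $\psi(s,a)=\nabla\log\pi_\theta(a|s)|_{\theta=0}$ be the score of the initial policy. We require Fisher non-degeneracy at this one parameter.

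**Assumption 2.2.** $F:=\mathbb E_{v^0}[\psi\psi^\top]\succeq\mu_FI_d$ for some $\mu_F>0$.

The last assumption concerns compatible function approximation.

**Assumption 2.3.** There are $D>0$ and $\epsilon_{\rm bias}\ge0$ such that, for every $\theta$, some vector $w$ with $\|w\|\le D$ satisfies

- (a) $\mathbb E_{v}\big[(A^{\pi_\theta}-w^\top\nabla\log\pi_\theta)^2\big]\le\epsilon_{\rm bias}$ for both $v=v^*$ and $v=v^0$;
- (b) $(1-\gamma)\,w^\top\nabla J(\theta)\ge-\epsilon_{\rm bias}$.

Ding et al. (2022) assume (a) for $v=v^*$, with $w$ equal to $(1-\gamma)$ times the natural gradient. That vector always satisfies (b), and it is bounded under their assumptions. Thus we drop Fisher non-degeneracy at every $\theta\ne0$ and add only the error bound under $v^0$. Appendix C gives examples in which $\epsilon_{\rm bias}=0$ and $\pi_0$ is far from optimal.

Our bounds use the constants

$$\kappa=\frac{2M_g^2M_h}{(1-\gamma)^2\mu_F^2},\qquad \Lambda=1+D\big(M_g+\sqrt{M_h}\big),\qquad K^*=\mathbb E_{v^*}\Big[\log\frac{\pi^*(a|s)}{\pi_0(a|s)}\Big].$$

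Since $F=-\mathbb E_{v^0}[\nabla^2\log\pi_\theta|_{\theta=0}]$, we have $\mu_F\le\min\{M_g^2,M_h\}$, and hence $\kappa\ge2$. If $\pi_0$ is uniform, then $K^*\le\log|\mathcal A|$.

## 3 Trajectory-based policy gradient estimator

From now on, every trajectory $\tau=(s_0,a_0,s_1,a_1,\ldots)$ is generated by $\pi_0$ from $\rho$. For a function $f:\mathcal S\times\mathcal A\to\mathbb R$ and a horizon $H$, define

$$g(\tau|f)=\sum_{h=0}^{H-1}c_h(\tau)f(s_h,a_h),\qquad c_h(\tau)=\frac{(1-\gamma)^2}{M_g}\,\gamma^h\sum_{j=0}^h\psi(s_j,a_j).$$

Up to normalization, this is the truncated GPOMDP estimator (Baxter and Bartlett, 2001) at $\theta=0$, with $f$ in the role of the reward. Let $\mathcal G^H(f)=\mathbb E[g(\tau|f)]$ and $\mathcal G(f)=\lim_{H\to\infty}\mathcal G^H(f)$. These maps are linear in $f$.

**Proposition 3.1.** Under Assumption 2.1, the following properties hold.

1. $\|g(\tau|f)\|\le\|f\|_\infty$, $\ \|\mathcal G(f)\|\le\|f\|_\infty$ and $\|\mathcal G^H(f)-\mathcal G(f)\|\le(H+1)\gamma^H\|f\|_\infty$.
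2. $\|\mathcal G(f)\|\le2\,(\mathbb E_{v^0}[f^2])^{1/2}$.
3. $\mathcal G(x^\top\psi)=\frac{1-\gamma}{M_g}Fx$ for every $x\in\mathbb R^d$.
4. $\mathcal G(A^\pi)=\mathcal G(r)$ for every stationary policy $\pi$.

The proof is in Appendix D. The last property links the advantage function of any policy, however far from $\pi_0$, to the policy gradient at $\pi_0$.

### 3.1 Momentum-based policy gradient without importance sampling

Let $\ell_\theta(s,a)=\log\frac{\pi_\theta(a|s)}{\pi_0(a|s)}$. For $\alpha\ge0$, define the *residual*

$$R(\theta,\alpha)=\mathcal G(\ell_\theta-\alpha r)\in\mathbb R^d.$$

Its estimator involves a sum of log-ratios along the trajectory, whereas an importance weight is a product of ratios. The Jacobian of $g(\tau|\ell_\theta)$ with respect to $\theta$ is

$$U(\tau|\theta)=\sum_{h=0}^{H-1}c_h(\tau)\,\nabla\log\pi_\theta(a_h|s_h)^\top .$$

We denote its mean by $U^H(\theta)$ and put $U(\theta)=\lim_{H\to\infty}U^H(\theta)$, so that $U(\theta)x=\mathcal G(x^\top\nabla\log\pi_\theta)$. For a batch $\mathcal B$ of trajectories, $g(\mathcal B|f)$ and $U(\mathcal B|\theta)$ denote averages.

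We have $R(0,0)=0$. The algorithm increases $\alpha$ by $\eta$ in each iteration and moves $\theta$ so as to keep the residual small.

---

**Algorithm 1: Momentum-based PG with data from the initial policy**

**Inputs:** iterations $T$, horizon $H$, step size $\eta$, momentum parameter $\beta$, radius $D$, and batches $\mathcal B_t,\mathcal B_t'$ sampled from $\pi_0$.

Set $\theta_0=u_0=y_0=0$. For $t=0,\ldots,T-1$:

1. $\theta_{t+1}=\theta_t-\eta D\,y_t/\|y_t\|$, with the convention $0/0=0$;
2. $u_{t+1}=u_t+g(\mathcal B_t\,|\,\ell_{\theta_{t+1}}-\ell_{\theta_t}-\eta r)$;
3. $y_{t+1}=U(\mathcal B_t'|\theta_{t+1})^\top u_{t+1}+(1-\beta)\big[y_t-U(\mathcal B_t'|\theta_t)^\top u_t\big]$.

**Output:** $\theta_T$.

---

The vector $u_t$ estimates $R(\theta_t,\eta t)$. The vector $y_t$ is a STORM estimator (Cutkosky and Orabona, 2019) of $U(\theta_t)^\top u_t$. No matrix has to be formed, because $U(\tau|\theta)^\top u=\sum_h(c_h^\top u)\nabla\log\pi_\theta(a_h|s_h)$. We consider two ways of supplying the data.

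- **Streaming.** Each $\mathcal B_t$ and each $\mathcal B_t'$ consists of one new independent trajectory.
- **Batch reuse.** All $\mathcal B_t$ and $\mathcal B_t'$ equal one batch $\mathcal B$ of $B$ independent trajectories. The rewards then enter only through the single gradient estimate $g(\mathcal B|r)$.

In both cases, all data can be collected before the optimization starts.

## 4 Global convergence from the initial policy

We first treat general parameterizations and then specialize to log-linear policies.

### 4.1 General parameterization

#### 4.1.1 Preliminary tools

The first lemma shows that the residual is nearly conserved along the natural PG flow. This flow is used only in the analysis.

**Lemma 4.1.** Let Assumptions 2.1 and 2.3 hold, and let $\epsilon'>\epsilon_{\rm bias}$. There is a bounded smooth vector field on $\mathbb R^d$ whose flow $(\Phi_\alpha)_{\alpha\in\mathbb R}$ satisfies, for all $z\in\mathbb R^d$ and $\alpha\ge0$,

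$$\|R(\Phi_\alpha(z),\alpha)-R(z,0)\|\le2\alpha\sqrt{\epsilon'},\tag{2}$$

$$(1-\gamma)\,\alpha\,\big[J(\pi^*)-J(\Phi_\alpha(z))\big]\le K^*+M_g\|z\|+\alpha\sqrt{\epsilon'}+\tfrac12\alpha^2\epsilon'.\tag{3}$$

A small residual at one point does not identify that point. The equation $R(\theta,\alpha)=0$ can have several solutions, and its Jacobian $U(\theta)$ can be singular (Appendix C). However, a small residual along a whole path is sufficient.

**Lemma 4.2.** Let Assumptions 2.1–2.3 hold, and let $\Gamma>0$ satisfy $\Gamma\sqrt{\epsilon_{\rm bias}}\le\frac1{8\kappa}$. Suppose that $\theta(\cdot):[0,\Gamma]\to\mathbb R^d$ is continuous, $\theta(0)=0$, and

$$\|R(\theta(\alpha),\alpha)\|\le\frac1{2\kappa}\qquad\text{for all }\alpha\in[0,\Gamma].\tag{4}$$

Then

$$J(\pi^*)-J(\theta(\Gamma))\le\frac{K^*+2}{(1-\gamma)\Gamma}.$$

To prove Lemma 4.2, we run the flow *backward* from each point of the path and obtain $z(\alpha)=\Phi_{-\alpha}(\theta(\alpha))$. By (2), $R(z(\alpha),0)$ is small. By Assumption 2.2, $R(\cdot,0)$ is large on a small sphere around the origin, so the continuous curve $z(\cdot)$ cannot cross that sphere. Hence $\theta(\Gamma)$ is exactly the endpoint of the flow started near the initial parameter, and (3) applies. All errors are transported back to $\theta=0$, which is why non-degeneracy is needed only there. The details are in Appendices E.1 and E.2.

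#### 4.1.2 Theoretical results

Fix a tolerance $\omega\in(0,1]$ with $\omega\ge\sqrt{\epsilon_{\rm bias}}$ and a failure probability $\delta\in(0,1)$. Choose

$$\Gamma=\frac1{64\kappa\omega},\qquad\eta=\frac\Gamma T,\qquad\beta=\frac{\Lambda}{16\omega T},\qquad (H+1)\gamma^H\le\frac{\omega}{4\Lambda}.\tag{5}$$

For streaming, require

$$T\ge32\,\frac{\Lambda^3}{\omega^3}\log\frac{6T}\delta.\tag{6}$$

For batch reuse, require

$$T\ge\frac{\Lambda^2}{\omega^2},\qquad B\ge32\,\frac{\Lambda^2}{\omega^2}\Big[d\log\Big(1+\frac{\Lambda^2}{\omega^2}\Big)+\log\frac4\delta\Big].\tag{7}$$

**Lemma 4.3.** Let Assumptions 2.1–2.3 hold. Run Algorithm 1 with (5), and with (6) or (7) according to the data supply. With probability at least $1-\delta$, the piecewise linear path defined by $\theta(\eta t)=\theta_t$ satisfies (4).

The proof does not require $U(\theta_t)$ to be invertible. By Proposition 3.1, the compatible vector $w$ at $\theta_t$ satisfies $U(\theta_t)w\approx\mathcal G(r)$, so moving along $w$ would leave the residual almost unchanged. To first order, the normalized step does at least as well as $w$ at reducing $\|u_t\|^2$, up to the error in $y_t$. The momentum term keeps this error small with a constant batch size. See Appendix E.3.

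Combining Lemmas 4.2 and 4.3 gives the main result.

**Theorem 4.4.** Under the conditions of Lemma 4.3, with probability at least $1-\delta$,

$$J(\pi^*)-J(\theta_T)\le C\omega,\qquad\text{where } C=\frac{64\kappa(K^*+2)}{1-\gamma}.$$

In particular, for every $\epsilon>0$, Algorithm 1 achieves

$$J(\pi^*)-J(\theta_T)\le C\sqrt{\epsilon_{\rm bias}}+\epsilon$$

with $\tilde{\mathcal O}(C^3\Lambda^3\epsilon^{-3})$ trajectories of $\pi_0$ under streaming, and with $\tilde{\mathcal O}(d\,C^2\Lambda^2\epsilon^{-2})$ trajectories of $\pi_0$ under batch reuse. The number of evaluations of $\log\pi_\theta$ and its gradient is $\mathcal O(TH)$ and $\mathcal O(TBH)$, respectively.

**Remark 4.5.** The streaming version has the rate, the single loop and the constant batch size of Ding et al. (2022). It needs neither their bound on the variance of the importance weights nor any sample from an updated policy. The batch version matches the best on-policy rate in $\epsilon$.

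This rate cannot be improved. A single decision that leads at random to a rewarding or an unrewarding absorbing state is a two-armed bandit. It satisfies our assumptions with $\epsilon_{\rm bias}=0$ and requires $\Omega(\epsilon^{-2})$ trajectories from any algorithm (Mannor and Tsitsiklis, 2004).

Our coefficient of $\sqrt{\epsilon_{\rm bias}}$ exceeds that of Ding et al. by the factor $64\kappa(K^*+2)$. We do not claim that the dependence on any parameter other than $\epsilon$ is optimal.

### 4.2 Log-linear parameterization

Let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$ with $\|\phi(s,a)\|\le1$. The initial policy is then uniform.

**Corollary 4.6.** Let Assumption 2.2 hold. Suppose that for every $\theta$ there are $w\in\mathbb R^d$ and $b:\mathcal S\to\mathbb R$ with

$$|Q^{\pi_\theta}(s,a)-w^\top\phi(s,a)-b(s)|\le\epsilon_Q\le\tfrac12\qquad\text{for all }(s,a).$$

Then Algorithm 1 with batch reuse returns, with probability at least $1-\delta$, a policy satisfying

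$$\max_\pi J(\pi)-J(\theta_T)\le\epsilon+\frac{1024\,(2+\log|\mathcal A|)}{(1-\gamma)^3\mu_F^2}\,\epsilon_Q .$$

It uses $\tilde{\mathcal O}\big(\frac{d\,(2+\log|\mathcal A|)^2}{(1-\gamma)^8\mu_F^5\epsilon^2}\big)$ trajectories of the uniform policy. Its running time is polynomial in $d$, $|\mathcal A|$, $\frac1{1-\gamma}$, $\frac1{\mu_F}$, $\frac1\epsilon$ and $\log\frac1\delta$.

**Remark 4.7.** Ding et al. (2022) asked for an extension of their soft-max result to log-linear policies without a componentwise positive initial distribution. Corollary 4.6 gives one, with Assumption 2.2 in place of positivity. The offset $b$ is arbitrary, so value functions need not be realizable. Nothing is assumed about the value functions of policies outside the class. Most of the states visited by the optimal policy may be absent from the data.

Both conditions involving the initial policy are needed.

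**Proposition 4.8.** For each $n\ge2$ and each of the two cases below, there is a pair of MDPs with a common log-linear class, $d=n$, $\gamma=1-1/n$ and $D=n^{3/2}$, such that the following holds. Every algorithm that uses at most $2^{n-2}$ trajectories of $\pi_0$ is at least $n/8$-suboptimal with probability at least $1/4$ on one of the two MDPs.

1. Assumptions 2.1 and 2.3 hold with $\epsilon_{\rm bias}=0$, but no lower bound is imposed on $\mu_F$.
2. Assumptions 2.1 and 2.2 hold with $\mu_F=1/(4n)$, and Assumption 2.3 holds with $\epsilon_{\rm bias}=0$ except for its requirement under $v^0$.

Both results are proved in Appendix F.

## 5 Conclusion

We showed that, under compatible function approximation, Fisher non-degeneracy at the initial parameter suffices for global convergence in polynomial time from trajectories of the initial policy alone. A momentum-based method achieves this with a single loop and a constant batch size, and reusing the batch gives the optimal dependence on $\epsilon$.

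Several questions remain open. We do not know whether the streaming rate can be improved to $\tilde{\mathcal O}(\epsilon^{-2})$, or what the optimal dependence on $\mu_F$ and $1-\gamma$ is. It would also be useful to treat overparameterized networks, whose initial Fisher matrix is singular, and data from an unknown policy.

# Supplementary Materials

## A Related work

**Global convergence of policy gradient.** The transferred approximation error is due to Agarwal et al. (2021), and inequality (3) is a continuous-time form of their natural PG regret lemma. For log-linear policies they also need coverage only under a fixed distribution, but they estimate action values by running each iterate. Naskar et al. (2026) allow a weaker, one-sided approximation condition and also run each iterate.

**Learning from a fixed policy.** Existing guarantees typically rely on one of three conditions: closure of the function class under Bellman operators (Zanette et al., 2021), bounded density ratios (Xie and Jiang, 2021; Tkachuk et al., 2024), or multi-step importance sampling from a behavior policy that visits all states (Chen et al., 2022). Tkachuk et al. is the closest result. It allows an unknown behavior policy, and its coverage condition neither implies nor follows from Assumption 2.2.

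**Origins of the ingredients.** Proposition 3.1(4) is invariance under reward shaping (Ng et al., 1999). Estimating advantage models from moment conditions with centered action features as instruments is the idea of G-estimation and A-learning (Murphy, 2003; Robins, 2004). Chen et al. (2023) study a soft-max version for statistical inference. The combination $\ell_\theta-\alpha r$ appears in path consistency learning (Nachum et al., 2017). For tabular policies, the natural PG flow is known to trace the entropy-regularized optima (Müller and Cayci, 2024), which corresponds to (2) with zero error. The recursion for $u_t$ is of SARAH type (Nguyen et al., 2017), and the potential argument in Lemma 4.3 follows Blackwell (1956).

The main new step is Lemma 4.2. It shows that these moment conditions determine a nearly optimal policy in a stable way, with non-degeneracy at one parameter only.

## B Notation

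The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\|f\|_\infty=\max_{s,a}|f(s,a)|$. The notation $\tilde{\mathcal O}$ hides numerical constants and logarithmic factors.

## C Discussions on the assumptions

**Condition (b).** Write $A^{\pi_\theta}=w^\top\nabla\log\pi_\theta+e$. By (1),

$$(1-\gamma)\,w^\top\nabla J(\theta)=\mathbb E_{v^{\pi_\theta}}\big[A^{\pi_\theta}(A^{\pi_\theta}-e)\big]\ge-\tfrac14\mathbb E_{v^{\pi_\theta}}[e^2].\tag{8}$$

Hence (b) holds for any $w$ whose on-policy error is at most $4\epsilon_{\rm bias}$.

**The guarantee is not vacuous.** Take one state, actions $a=\pm1$, reward $\mathbf 1\{a=1\}$ and feature $\phi(a)=a$. Then $\mu_F=1$ and $\epsilon_{\rm bias}=0$, while $\pi_0$ is suboptimal by $\frac1{2(1-\gamma)}$. Now let the state record the last $n$ actions, starting from $(-1,\ldots,-1)$. All our constants are unchanged, but $\max v^*/v^0\ge2^n$.

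More generally, suppose that every $Q^\pi$ is linear in $\phi$ with bounded coefficients. Then Assumption 2.3 holds with $\epsilon_{\rm bias}=0$ for the logits $x^\top\phi+f_{x'}$, where $\theta=(x,x')$ and $f_{x'}$ is any smooth nonlinear model.

**The residual need not be invertible.** Take states $1,2,3$, actions $\pm1$ and zero reward. State 1 moves to state 2 under $a=1$ and to state 3 under $a=-1$. States 2 and 3 return to state 1 with probability $1/32$ and otherwise stay. Let $\phi(s,a)=ax_s$ with $x=(1,\frac14,0)$, and let $\rho=(1,16,16)/33$, which is stationary under $\pi_0$.

The assumptions hold with $\mu_F=2/33$ and $\epsilon_{\rm bias}=0$. Here $\ell_\theta(s,a)=\theta ax_s-\log\cosh(\theta x_s)$, and (9) below gives

$$R(\theta,\alpha)=\frac{2(1-\gamma)}{33M_g}\Big[\theta-\frac{8\gamma}{32-31\gamma}\log\cosh\frac\theta4\Big].$$

For $\gamma>32/33$, this function has a second root, and its derivative vanishes between the two roots.

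## D Supporting results

**Proposition D.1** (Pinelis, 1994, Theorem 3.5). Let $X_1,\ldots,X_n$ be martingale differences in a Euclidean space with $\|X_i\|\le b_i$ almost surely, for positive constants $b_i$. For every $\iota>0$, with probability at least $1-2e^{-\iota}$,

$$\max_{k\le n}\Big\|\sum_{i\le k}X_i\Big\|\le\Big(2\iota\sum_{i\le n}b_i^2\Big)^{1/2}.$$

**Proof of Proposition 3.1.** We have $\|c_h(\tau)\|\le(1-\gamma)^2(h+1)\gamma^h$. Therefore $\sum_{h\ge0}\|c_h\|\le1$ and $\sum_{h\ge H}\|c_h\|\le(H+1)\gamma^H$. This proves property 1.

Let $P_0$ be the transition operator of the state-action chain under $\pi_0$, and let $Q_f=\sum_{k\ge0}\gamma^kP_0^kf$. Exchanging the sums over $h$ and $j$ in the definition of $\mathcal G$ gives

$$\mathcal G(f)=\frac{1-\gamma}{M_g}\,\mathbb E_{v^0}[\psi\,Q_f].\tag{9}$$

The definition of $v^0$ implies $\gamma v^0P_0\le v^0$ componentwise. By Jensen's inequality, $\|P_0f\|_{L^2(v^0)}\le\gamma^{-1/2}\|f\|_{L^2(v^0)}$. Hence

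$$\|Q_f\|_{L^2(v^0)}\le\frac{\|f\|_{L^2(v^0)}}{1-\sqrt\gamma}\le\frac{2\|f\|_{L^2(v^0)}}{1-\gamma},$$

and property 2 follows from (9).

The score has conditional mean zero, that is, $\sum_a\pi_0(a|s)\psi(s,a)=0$. Thus $P_0(x^\top\psi)=0$ and $Q_{x^\top\psi}=x^\top\psi$, which gives property 3.

Finally, let $f=A^\pi-r$, so that $f(s,a)=\gamma\,\mathbb E[V^\pi(s')\mid s,a]-V^\pi(s)$. The series defining $Q_f$ telescopes to $Q_f(s,a)=-V^\pi(s)$. This does not depend on $a$, so (9) gives $\mathcal G(f)=0$. ∎

The same bounds on $c_h$ yield

$$\|U(\tau|\theta)\|_F\le M_g,\quad \|U(\tau|\theta)-U(\tau|\theta')\|_F\le M_h\|\theta-\theta'\|,\quad\|U^H(\theta)-U(\theta)\|\le M_g(H+1)\gamma^H.\tag{10}$$

Properties 2 and 4 imply that, for all $\theta$ and $w$,

$$\|U(\theta)w-\mathcal G(r)\|=\|\mathcal G(w^\top\nabla\log\pi_\theta-A^{\pi_\theta})\|\le2\Big(\mathbb E_{v^0}\big[(A^{\pi_\theta}-w^\top\nabla\log\pi_\theta)^2\big]\Big)^{1/2}.\tag{11}$$

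## E Proofs of results in Section 4.1

### E.1 Proof of Lemma 4.1

For each $\theta$, choose a vector $w_\theta$ as in Assumption 2.3. The quantities $A^{\pi_\theta}$, $\nabla\log\pi_\theta$ and $\nabla J(\theta)$ are continuous in $\theta$. Hence the fixed vector $w_\theta$ satisfies (a) and (b), with $\epsilon'$ in place of $\epsilon_{\rm bias}$, at all parameters in an open neighborhood of $\theta$.

Combine these vectors by a locally finite smooth partition of unity subordinate to the neighborhoods. Conditions (a), (b) and $\|w\|\le D$ are convex in $w$. The resulting smooth field $w(\cdot)$ therefore satisfies all three at every parameter, with $\epsilon'$ in place of $\epsilon_{\rm bias}$. Since the field is bounded, its flow $\Phi_\alpha(z)$ exists for all $\alpha\in\mathbb R$ and is jointly continuous in $(\alpha,z)$.

Fix $z$ and write $\vartheta_\sigma=\Phi_\sigma(z)$. Then

$$\frac{d}{d\sigma}R(\vartheta_\sigma,\sigma)=U(\vartheta_\sigma)w(\vartheta_\sigma)-\mathcal G(r).$$

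By (11), this vector has norm at most $2\sqrt{\epsilon'}$. Integration proves (2).

Next, condition (a) under $v^*$ and (1) give

$$\frac d{d\sigma}\mathbb E_{v^*}[\ell_{\vartheta_\sigma}]=\mathbb E_{v^*}\big[w(\vartheta_\sigma)^\top\nabla\log\pi_{\vartheta_\sigma}\big]\ge(1-\gamma)\big(J(\pi^*)-J(\vartheta_\sigma)\big)-\sqrt{\epsilon'}.$$

Condition (b) gives $(1-\gamma)J(\vartheta_\sigma)\le(1-\gamma)J(\vartheta_\alpha)+(\alpha-\sigma)\epsilon'$ for $\sigma\le\alpha$. Substituting this and integrating over $[0,\alpha]$, we obtain

$$(1-\gamma)\,\alpha\,\big(J(\pi^*)-J(\vartheta_\alpha)\big)\le\mathbb E_{v^*}[\ell_{\vartheta_\alpha}]-\mathbb E_{v^*}[\ell_z]+\alpha\sqrt{\epsilon'}+\tfrac12\alpha^2\epsilon'.$$

The difference $K^*-\mathbb E_{v^*}[\ell_{\vartheta_\alpha}]$ is an average of Kullback–Leibler divergences, so it is nonnegative. Also $\|\ell_z\|_\infty\le M_g\|z\|$. This proves (3). ∎

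### E.2 Proof of Lemma 4.2

Apply Lemma 4.1 with $\sqrt{\epsilon'}=\frac1{5\kappa\Gamma}$, which exceeds $\sqrt{\epsilon_{\rm bias}}$. Define

$$z(\alpha)=\Phi_{-\alpha}(\theta(\alpha)).$$

This curve is continuous, $z(0)=0$, and $\Phi_\alpha(z(\alpha))=\theta(\alpha)$. By (2) and (4),

$$\|R(z(\alpha),0)\|\le\frac1{2\kappa}+\frac2{5\kappa}<\frac1\kappa\qquad\text{for all }\alpha\in[0,\Gamma].\tag{12}$$

Taylor's theorem gives $\|\ell_z-z^\top\psi\|_\infty\le\frac{M_h}2\|z\|^2$ for every $z$. By properties 1 and 3 of Proposition 3.1 and Assumption 2.2,

$$\|R(z,0)\|=\|\mathcal G(\ell_z)\|\ge\frac{(1-\gamma)\mu_F}{M_g}\|z\|-\frac{M_h}2\|z\|^2.$$

On the sphere of radius $z_{\max}=\frac{(1-\gamma)\mu_F}{M_gM_h}$, the right-hand side equals $1/\kappa$. By (12), the curve $z(\cdot)$ never meets this sphere. It starts at the origin, so $\|z(\Gamma)\|<z_{\max}$. In particular, $M_g\|z(\Gamma)\|\le\mu_F/M_h\le1$.

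Now apply (3) with $z=z(\Gamma)$ and $\alpha=\Gamma$. Since $\Gamma\sqrt{\epsilon'}=\frac1{5\kappa}\le\frac1{10}$,

$$(1-\gamma)\,\Gamma\,\big(J(\pi^*)-J(\theta(\Gamma))\big)\le K^*+1+\tfrac1{10}+\tfrac1{200}\le K^*+2.\qquad∎$$

### E.3 Proof of Lemma 4.3

Let $\zeta=\frac1{4\kappa}$, so that $\zeta=16\Gamma\omega\le1$. Both (6) and (7) imply $T\ge\Lambda^2/\omega^2$, and hence $\beta\le1$. Define

$$f_t=\ell_{\theta_{t+1}}-\ell_{\theta_t}-\eta r,\qquad \xi_t=g(\mathcal B_t|f_t)-\mathcal G(f_t),\qquad e_t=y_t-U(\theta_t)^\top u_t.$$

Since $\|\theta_{t+1}-\theta_t\|\le\eta D$, we have

$$\|u_{t+1}-u_t\|\le\|f_t\|_\infty\le\eta\Lambda,\qquad u_t=R(\theta_t,\eta t)+\sum_{j<t}\xi_j.\tag{13}$$

Let $I_t$ be the indicator of the event that $\|u_j\|\le\zeta$ for all $j\le t$. Let $\mathcal E$ be the event that, for all $t\le T$,

$$I_tD\|e_t\|\le\zeta\omega,\qquad\Big\|\sum_{j<t}\xi_j\Big\|\le\Gamma\omega,\qquad\sum_{j<t}I_j\,u_j^\top\xi_j\le\zeta\Gamma\omega.\tag{14}$$

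We first show that $\mathcal E$ implies (4), and then bound its probability in the two cases.

**Step 1: the event $\mathcal E$ implies (4).** Put $x_t=(\theta_{t+1}-\theta_t)/\eta$, and let $w_t$ be the vector of Assumption 2.3 at $\theta_t$. Since $y_t^\top x_t=-D\|y_t\|\le y_t^\top w_t$,

$$u_t^\top U(\theta_t)x_t\le u_t^\top U(\theta_t)w_t+2D\|e_t\|.$$

By (11), $\|U(\theta_t)w_t-\mathcal G(r)\|\le2\omega$. By Taylor's theorem,

$$\big\|\mathcal G(f_t)-\eta\big(U(\theta_t)x_t-\mathcal G(r)\big)\big\|\le\tfrac12M_hD^2\eta^2\le\tfrac12\eta^2\Lambda^2.$$

If $I_t=1$, these inequalities and (14) give $u_t^\top\mathcal G(f_t)\le4\eta\zeta\omega+\frac12\eta^2\Lambda^2$. Expanding $\|u_{t+1}\|^2$ and using (13), we obtain

$$\|u_{t+1}\|^2\le\|u_t\|^2+8\eta\zeta\omega+2\eta^2\Lambda^2+2u_t^\top\xi_t.$$

Suppose that $I_{t-1}=1$. Summing over the first $t$ iterations yields

$$\|u_t\|^2\le10\,\zeta\Gamma\omega+\frac{2\Gamma^2\Lambda^2}T\le\frac{10}{16}\zeta^2+\frac2{256}\zeta^2<\zeta^2.$$

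Since $u_0=0$, induction gives $\|u_t\|\le\zeta$ for all $t\le T$.

By (13) and (14), $\|R(\theta_t,\eta t)\|\le\zeta+\Gamma\omega$. Between consecutive grid points the residual changes by at most $\eta\Lambda\le\Gamma\omega$. Thus its norm along the whole path is at most $\zeta+2\Gamma\omega\le2\zeta=\frac1{2\kappa}$.

**Step 2: streaming.** Let $\iota=\log(6T/\delta)$, and write $\mathcal B_t=\{\tau_t\}$ and $\mathcal B_t'=\{\tau_t'\}$. Reveal the trajectories in the order $\tau_0,\tau_0',\tau_1,\tau_1',\ldots$. Then $f_t$, $u_t$, $\theta_{t+1}$ and $I_t$ are determined before $\tau_t$, and $u_{t+1}$ is determined before $\tau_t'$.

The vectors $\tilde\xi_t=g(\tau_t|f_t)-\mathcal G^H(f_t)$ are martingale differences of norm at most $2\eta\Lambda$. By (5), $\|\xi_t-\tilde\xi_t\|\le\eta\omega/4$. By (6), $2\eta\Lambda\sqrt{2T\iota}\le\Gamma\omega/2$. Apply Proposition D.1 to $\tilde\xi_t$ and to $I_tu_t^\top\tilde\xi_t$. This shows that the last two inequalities in (14) hold for all $t$, except with probability $4e^{-\iota}$.

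For the first inequality, let $\tilde e_t=y_t-U^H(\theta_t)^\top u_t$ and

$$Z_t=U(\tau_t'|\theta_{t+1})^\top u_{t+1}-(1-\beta)\,U(\tau_t'|\theta_t)^\top u_t.$$

Let $\tilde Z_t$ be $Z_t$ minus its conditional mean given the trajectories revealed before $\tau'_t$. The update of $y_t$ gives $\tilde e_0=0$ and $\tilde e_{t+1}=(1-\beta)\tilde e_t+\tilde Z_t$. Write

$$Z_t=U(\tau_t'|\theta_{t+1})^\top(u_{t+1}-u_t)+\big[U(\tau_t'|\theta_{t+1})-U(\tau_t'|\theta_t)\big]^\top u_t+\beta\,U(\tau_t'|\theta_t)^\top u_t.$$

By (5), $\eta\Lambda=\beta\zeta$. Together with (10) and (13), this implies

$$I_tD\|Z_t\|\le DM_g\eta\Lambda+M_hD^2\eta\zeta+\beta DM_g\zeta\le3\beta\zeta\Lambda,$$

so that $I_tD\|\tilde Z_t\|\le6\beta\zeta\Lambda$.

For a fixed $t$, apply Proposition D.1 to $\sum_{j<t}(1-\beta)^{t-1-j}I_j\tilde Z_j$. This sum equals $\tilde e_t$ when $I_t=1$. Since $\sum_{i\ge0}(1-\beta)^{2i}\le1/\beta$, with probability at least $1-2e^{-\iota}$,

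$$I_tD\|\tilde e_t\|\le6\zeta\Lambda\sqrt{2\iota\beta}=6\zeta\sqrt{\frac{\iota\Lambda^3}{8\omega T}}\le\frac38\zeta\omega.$$

By (5) and (10), $I_tD\|e_t-\tilde e_t\|\le\zeta\omega/4$. A union bound over $t=1,\ldots,T$ shows that $\mathcal E$ fails with probability at most $(2T+4)e^{-\iota}\le\delta$.

**Step 3: batch reuse.** The whole path lies in the ball of radius $D\Gamma$. We claim that, with probability at least $1-\delta$,

$$D\sup_{\|\theta\|\le D\Gamma}\|U(\mathcal B|\theta)-U(\theta)\|+\|g(\mathcal B|r)-\mathcal G(r)\|\le\omega.\tag{15}$$

The ball has a net of mesh $\omega/(8M_hD)$ and of size

$$N\le\Big(1+\frac{16M_hD^2\Gamma}{\omega}\Big)^d\le\Big(1+\frac{\Lambda^2}{\omega^2}\Big)^d.$$

Let $\iota=\log(4N/\delta)$. Apply Proposition D.1 to $g(\mathcal B|r)$, and to $U(\mathcal B|\theta)$ in the Frobenius norm at each net point. With probability at least $1-\delta$, the sampling errors contribute at most $2\Lambda\sqrt{2\iota/B}\le\omega/2$ to the left-hand side of (15). By (10), passing from the net to the ball contributes at most $\omega/4$. By (5), truncation contributes at most $\omega/4$. This proves the claim.

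By induction, the update of $y_t$ gives $y_t=U(\mathcal B|\theta_t)^\top u_t$. Hence (15) implies $I_tD\|e_t\|\le\zeta\omega$. Moreover,

$$\xi_t=\eta\int_0^1\big[U(\mathcal B|\theta_t+\sigma\eta x_t)-U(\theta_t+\sigma\eta x_t)\big]x_t\,d\sigma-\eta\big[g(\mathcal B|r)-\mathcal G(r)\big],$$

so $\|\xi_t\|\le\eta\omega$. The other two inequalities in (14) follow by summation. ∎

### E.4 Proof of Theorem 4.4

By (5), $\Gamma\sqrt{\epsilon_{\rm bias}}\le\Gamma\omega=\frac1{64\kappa}$. On the event of Lemma 4.3, Lemma 4.2 therefore gives

$$J(\pi^*)-J(\theta_T)\le\frac{K^*+2}{(1-\gamma)\Gamma}=C\omega.$$

Take $\omega=\sqrt{\epsilon_{\rm bias}}+\epsilon/C$. If this exceeds 1, the claimed bound exceeds $\frac1{1-\gamma}$ and holds for every policy. Otherwise $1/\omega\le C/\epsilon$, and the sample sizes $2T$ and $B$ follow from (6) and (7). Each iteration uses $\mathcal O(H)$ evaluations of $\log\pi_\theta$ and its gradient per trajectory. ∎

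## F Proofs of results in Section 4.2

### F.1 Proof of Corollary 4.6

We have $\nabla\log\pi_\theta(a|s)=\phi(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}\phi(s,a')$. The Hessian is minus the conditional covariance of $\phi$. Thus Assumption 2.1 holds with $M_g=2$ and $M_h=1$.

Centering the approximation of $Q^{\pi_\theta}$ under $\pi_\theta(\cdot|s)$ gives $\|A^{\pi_\theta}-w^\top\nabla\log\pi_\theta\|_\infty\le2\epsilon_Q$. Together with (8), this gives conditions (a) and (b) with $\epsilon_{\rm bias}=4\epsilon_Q^2$.

For each $s$, the function $w^\top\phi(s,\cdot)$ takes values in an interval of length at most $\frac1{1-\gamma}+2\epsilon_Q\le\frac2{1-\gamma}$. Its variance under $\pi_0(\cdot|s)$ is therefore at most $(1-\gamma)^{-2}$, and

$$\mu_F\|w\|^2\le w^\top Fw\le(1-\gamma)^{-2}.$$

Hence we may take $D=\frac1{(1-\gamma)\sqrt{\mu_F}}\ge1$, so that $\Lambda\le4D$.

Let $\pi^*$ be optimal. Then $K^*\le\log|\mathcal A|$ and $C\le\frac{512(2+\log|\mathcal A|)}{(1-\gamma)^3\mu_F^2}$. The result follows from Theorem 4.4, since each evaluation of $\log\pi_\theta$ or its gradient costs $\mathcal O(d|\mathcal A|)$ operations. ∎

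### F.2 Proof of Proposition 4.8

We use a combination lock with a hidden sign $\sigma\in\{\pm1\}$. It has levels $1,\ldots,n$, an absorbing goal with reward 1, and absorbing traps $\bar1,\ldots,\bar n$. All other rewards are zero. The actions are $\pm1$, and the process starts at level 1. At a level $i<n$, the action $+1$ leads to level $i+1$. At level $n$, the action $\sigma$ leads to the goal. Every other action at a level leads to a uniformly random trap.

Let $\mathbf e_i$ be the $i$-th standard basis vector. The features are $\phi(i,a)=a\mathbf e_i$ and $\phi(\bar i,a)=c\,a\mathbf e_i$, and they vanish at the goal. We take $c=0$ in case 1 and $c=1$ in case 2.

Given $\theta$, put $w_i=\frac12\big(Q^{\pi_\theta}(i,1)-Q^{\pi_\theta}(i,-1)\big)$. Then $\|w\|\le n^{3/2}$, and $A^{\pi_\theta}=w^\top\nabla\log\pi_\theta$ at all levels and at the goal. These states contain the support of $v^*$ for an optimal $\pi^*$. Since $A^{\pi_\theta}=0$ at the traps, (1) gives $w^\top\nabla J(\theta)\ge0$.

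If $c=0$, the approximation is also exact at the traps, so Assumption 2.3 holds with $\epsilon_{\rm bias}=0$. If $c=1$, each trap has mass at least $\gamma/(2n)\ge1/(4n)$ under $v^0$, so $F\succeq I_n/(4n)$.

The optimal value is $J^*=\gamma^n/(1-\gamma)\ge n/4$. The values of any fixed policy under the two signs sum to at most $J^*$. Every policy is therefore at least $n/8$-suboptimal for one of the signs.

A trajectory of $\pi_0$ reaches level $n$ with probability $2^{-(n-1)}$. With probability at least $1/2$, none of $2^{n-2}$ trajectories does so. On this event, the data and hence the output have the same distribution under both signs. For one of the signs, the output is thus at least $n/8$-suboptimal with probability at least $1/4$. ∎
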